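# Exact Coverage of Sign-Perturbed Sums by a Fixed Sign Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Csáji, Campi and Weyer that the *Sign-Perturbed Sums* (SPS) confidence region contains the true parameters of an ARX system with probability *exactly* $1-q/m$. The setting is theirs: the orders are known, the noise terms are independent, symmetric and independent of the inputs and initial conditions, and ties are broken at random. Earlier proofs first determine the joint distribution of randomly transformed signs or data. The present proof applies only the symmetries stated in the hypotheses. On the event that the $j$th sign sequence takes a given value, a *fixed* reversal of signs exchanges the reference sum with the $j$th perturbed sum and leaves all other sums unchanged. A count of ranks then gives the theorem.

**Keywords:** system identification, confidence regions, finite sample results, randomization tests

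## 1. INTRODUCTION

A parameter estimate computed from a short data record is of limited use without a reliable measure of its uncertainty. The SPS method (Csáji et al. [2012]) provides one for ARX systems with symmetric noise. It compares a reference sum, built from the prediction errors, with $m-1$ sums in which the signs of these errors are changed at random. A parameter is accepted if at least $q$ of the perturbed sums exceed the reference sum in norm. The main theorem states that the true parameter is accepted with probability $1-q/m$.

The reference sum uses no random signs, so a proof must explain why it ranks like the others. The original proof introduces additional signs, shows that certain products of signs are i.i.d., and conditions on the remaining randomness. It then proves that all $m!$ orderings are equally likely, and removes the conditioning by a representation theorem for conditional distributions. Later versions (Csáji et al. [2015], Carè et al. [2024]) break ties by a random permutation, but retain the lemmas on products of signs and on uniform ordering.

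At the true parameter, SPS is a randomization test with sampled transformations (Dwass [1957]). We know of three shorter arguments for such tests, stated here for signs.

- *Conditioning.* One shows that, given the noise magnitudes, the original and the perturbed noise sequences are i.i.d. (Kolumbán et al. [2015]; Hemerik and Goeman [2018], second proof of Theorem 2).
- *An additional random transformation.* One multiplies the noise by a new random sign sequence and shows that this preserves its distribution. One then shows that the resulting products of signs are i.i.d., and deduces exchangeability (Ritzwoller et al. [2024], Remark 2.1; see also Ramdas et al. [2023], Theorem 3, and Dobriban [2022]).
- *A random index.* One multiplies all the sign sequences by a randomly selected one, and shows that their distribution is preserved up to order. A second transformation is then applied to the data (Hemerik and Goeman [2018], first proof of Theorem 2 and Proposition 3).

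Each of these needs an auxiliary device and an intermediate result about the distribution it produces. In this paper we dispense with both. The observation is that *the noise and the random signs can be reversed together*, since all of them are independent symmetric variables. Once the value of one sign sequence is specified, the required reversal is deterministic, and it preserves the distribution by hypothesis.

The closest earlier work is the third argument, and the idea of letting the $j$th transformation play the role of the identity comes from there. The final count is the averaging argument of Hoeffding [1952]. Our contribution is the reduction of the step between them to one fixed reversal. The theorem itself is not new.

Section 2 illustrates the reversal. Section 3 states the construction and the theorem, and the Appendix contains the complete proof.

## 2. IDEAS AND INTRODUCTORY EXAMPLES

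Throughout, products of vectors are taken entry by entry. Let $N$ be the noise vector, $\alpha_0$ the all-one vector, and $\alpha_1,\dots,\alpha_{m-1}$ the random sign vectors. At the true parameter, the $i$th sum is a function of $\alpha_iN$, and the function is the same for every $i$. In this informal section we ignore ties.

### 2.1 Two Sums

For $m=2$, the sums are computed from $N$ and $\alpha_1N$. Suppose that $\alpha_1=s$, and replace $N$ by $sN$. This preserves the distribution of the noise and turns the pair $(N,sN)$ into $(sN,N)$. Each sum is therefore equally likely to be the larger one.

### 2.2 Three or More Sums

For $m\ge3$, replacing $N$ by $sN$ also disturbs the other sums. We cancel this effect by multiplying their sign vectors by $s$ as well. In the following example $s=\alpha_1$, so the first and third entries of $N$ and of $\alpha_2$ are reversed.

| | before | after |
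|---|---|---|
| $\alpha_1$ | $(-,+,-)$ | $(-,+,-)$ |
| $\alpha_2$ | $(-,-,+)$ | $(+,-,-)$ |
| $N$ | $(2,-1,3)$ | $(-2,-1,-3)$ |
| $\alpha_1N$ | $(-2,-1,-3)$ | $(2,-1,3)$ |
| $\alpha_2N$ | $(-2,1,3)$ | $(-2,1,3)$ |

The vectors $N$ and $\alpha_1N$ have changed places, while $\alpha_2N$ is as before. Only symmetric variables were reversed, so the two configurations are equally likely. The same operation works for every $m$, and with any $\alpha_j$ in place of $\alpha_1$.

## 3. GENERAL ARX SYSTEMS

The data are generated by

$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,\dots,n, \tag{1}$$

$$\varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^T, \tag{2}$$

where $\theta^*\in\mathbb R^d$, $d=n_a+n_b$, is a constant vector. Write $N\triangleq(N_1,\dots,N_n)$. Let $W$ collect the inputs $(U_t)_{t=1-n_b}^{n-1}$ and the initial outputs $(Y_t)_{t=1-n_a}^{0}$.

**Assumption 1.** Both orders, $n_a$ and $n_b$, are known.

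**Assumption 2.** $N_1,\dots,N_n$ are independent, and each $N_t$ has the same distribution as $-N_t$.

**Assumption 3.** $W$ is observed and is independent of $N$.

No moments, densities, stationarity or stability are required.

**Construction of the Confidence Regions** (Csáji et al. [2012]):

(1) For a candidate $\theta$, let $\hat N_t(\theta)\triangleq Y_t-\varphi_t^T\theta$.

(2) Fix integers $m>q>0$. Set $\alpha_{0,t}\triangleq1$. For $1\le i\le m-1$ and $1\le t\le n$, draw independent signs $\alpha_{i,t}$, uniform on $\{-1,1\}$ and independent of $(W,N)$. For $i=0,\dots,m-1$, generate

$$\bar Y_{i,t}\triangleq\bar\varphi_{i,t}^T\,\theta+\alpha_{i,t}\hat N_t(\theta),\qquad t=1,\dots,n. \tag{3}$$

Here $\bar Y_{i,t}\triangleq Y_t$ for $t\le0$, and $\bar\varphi_{i,t}$ is (2) with the outputs $\bar Y_{i,\cdot}$ in place of $Y$. For $i=0$, this reproduces the observed outputs.

(3) For $i=0,\dots,m-1$, compute

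$$S_i(\theta)\triangleq\Big(\frac1n\sum_{t=1}^n\bar\varphi_{i,t}\bar\varphi_{i,t}^T\Big)^{-\frac12}\sum_{t=1}^n\bar\varphi_{i,t}\,\alpha_{i,t}\hat N_t(\theta), \tag{4}$$

$$Z_i(\theta)\triangleq\|S_i(\theta)\|_2^2+\varepsilon_i, \tag{5}$$

using the pseudoinverse if the matrix is singular. Given the data and the signs, the tie-breaking variables $\varepsilon_0,\dots,\varepsilon_{m-1}$ are i.i.d., with a continuous distribution that may depend only on $W$ and $|\hat N_1(\theta)|,\dots,|\hat N_n(\theta)|$.

(4) Define the ranks $R_j(\theta)\triangleq\#\{i:Z_i(\theta)>Z_j(\theta)\}$ and the region

$$\Theta_m^q\triangleq\{\theta\in\mathbb R^d:R_0(\theta)\ge q\}. \tag{6}$$

**Theorem 1.** *Under Assumptions 1–3, the region constructed in steps (1)–(4) satisfies*

$$\mathbb P(\theta^*\in\Theta_m^q)=1-\frac qm.$$

The proof is in the Appendix.

*Remarks.* This is Theorem 1 of Csáji et al. [2012], with two conventions of their proof made explicit.

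- Their proof treats the initial outputs as given. Assumption 3 covers constant initial outputs, as well as those generated by the inputs and by earlier terms of the independent noise sequence.
- Their tie-breaking variables are conditionally i.i.d. given the inputs and the prediction errors "up to sign". Their proof takes this to mean up to the sign of each term, with no further dependence on the data, as in step (3). The Appendix shows that the last condition cannot simply be omitted.

The proof also applies, without additional steps, to two variants.

- Assumptions 2 and 3 may be weakened to the requirement that $(W,sN)$ has the same distribution as $(W,N)$ for every fixed $s\in\{-1,1\}^n$.
- Ties may instead be broken by a uniformly random permutation $\pi$ of $0,\dots,m-1$, independent of the data and the signs.

Together, these give the exact coverage theorem of Carè et al. [2024].

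## 4. CONCLUDING REMARKS

The exact coverage of SPS follows from one change of variables and one count. The proof introduces no new random variables and never determines the joint distribution of the perturbed sequences. It needs no lemma on products of random signs or on the orderings of i.i.d. variables.

Compared with the SPS literature, this removes all the preparatory lemmas. The general arguments for randomization tests are already short, and there the saving is smaller: their auxiliary device and their intermediate distributional result are no longer needed.

## REFERENCES

- A. Carè, E. Weyer, B.Cs. Csáji, and M.C. Campi. Signed-perturbed sums estimation of ARX systems: Exact coverage and strong consistency (extended version). arXiv:2402.11528, 2024.
- B.Cs. Csáji, M.C. Campi, and E. Weyer. Non-asymptotic confidence regions for the least-squares estimate. In *Proc. 16th IFAC Symposium on System Identification*, pages 227–232, 2012.
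- B.Cs. Csáji, M.C. Campi, and E. Weyer. Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Trans. on Signal Processing*, 63:169–181, 2015.
- E. Dobriban. Consistency of invariance-based randomization tests. *Annals of Statistics*, 50:2443–2466, 2022.
- M. Dwass. Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics*, 28:181–187, 1957.
- J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.
- W. Hoeffding. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23:169–192, 1952.
- S. Kolumbán, I. Vajk, and J. Schoukens. Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica*, 51:326–331, 2015.
- A. Ramdas, R.F. Barber, E.J. Candès, and R.J. Tibshirani. Permutation tests using arbitrary permutation distributions. *Sankhyā A*, 85:1156–1177, 2023.
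- D.M. Ritzwoller, J.P. Romano, and A.M. Shaikh. Randomization inference: Theory and applications. arXiv:2406.09521, 2024.

## APPENDIX

All quantities below are evaluated at $\theta^*$, where $\hat N_t(\theta^*)=N_t$. We write $\alpha$ for the array of signs and $\varepsilon$ for the vector of tie-breaking variables.

### Symmetries of the Model

By the hypotheses, the joint distribution of $(W,N,\alpha,\varepsilon)$ is unchanged by each of the following operations.

**(a)** *Reversing any fixed collection of the variables $N_t$ and $\alpha_{i,t}$, $i\ge1$.* These variables are symmetric and are independent of each other and of $W$. The conditional distribution of $\varepsilon$ does not depend on their signs.

**(b)** *Exchanging $\varepsilon_0$ and $\varepsilon_j$.* The tie-breaking variables are i.i.d. given $(W,N,\alpha)$.

### Proof of Theorem 1

Formulas (3) and (4) compute $S_i$ from $W$ and $\alpha_iN$ by a rule that does not depend on $i$. Hence, for one measurable function $g$,

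$$Z_i=g(W,\alpha_iN)+\varepsilon_i,\qquad i=0,\dots,m-1. \tag{7}$$

Fix $j\in\{1,\dots,m-1\}$ and $s\in\{-1,1\}^n$. Multiply $N$ and every $\alpha_i$ with $i\notin\{0,j\}$ by $s$, and exchange $\varepsilon_0$ with $\varepsilon_j$. Mark the resulting quantities with a prime. By (a) and (b), the joint distribution is unchanged.

On the event $\{\alpha_j=s\}$, which the operation does not affect,

$$\alpha_0'N'=\alpha_jN,\qquad \alpha_j'N'=\alpha_0N,\qquad \alpha_i'N'=\alpha_iN\quad(i\ne0,j).$$

By (7), on this event $Z_0$ and $Z_j$ are exchanged and the other $Z_i$ are unchanged, so $R_0'=R_j$. Therefore

$$\mathbb P(R_0\ge q,\ \alpha_j=s)=\mathbb P(R_0'\ge q,\ \alpha_j=s)=\mathbb P(R_j\ge q,\ \alpha_j=s).$$

Summing over $s$ gives $\mathbb P(R_0\ge q)=\mathbb P(R_j\ge q)$.

The $Z_i$ are almost surely distinct, because they are independent and continuous given $(W,N,\alpha)$. Thus the ranks are $0,\dots,m-1$ in some order, and exactly $m-q$ of them are at least $q$. Consequently,

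$$m\,\mathbb P(\theta^*\in\Theta_m^q)=\sum_{j=0}^{m-1}\mathbb P(R_j\ge q)=\mathbb E\,\#\{j:R_j\ge q\}=m-q.\qquad\square$$

### Details for the Remarks

Nothing in this part is needed for Theorem 1.

*Jointly symmetric noise.* Assumptions 2 and 3 were used only in (a). For (a), it suffices that $(W,sN)$ and $(W,N)$ have the same distribution for every fixed $s$.

*Random permutations.* Replace (7) by the pairs $Z_i=(g(W,\alpha_iN),\pi(i))$, ordered lexicographically. These pairs are distinct, and (a) and (b) hold with $\pi(i)$ in place of $\varepsilon_i$. The proof therefore applies unchanged.

This also covers variables $\varepsilon_i$ that never alter the order of two unequal norms and are i.i.d. and continuous given $(W,N,\alpha)$, however their common distribution depends on the data. Their conditional distribution is invariant under relabelling, so their order is a uniform permutation independent of $(W,N,\alpha)$.

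*The condition in step (3).* It is not enough for the $\varepsilon_i$ to be i.i.d. and continuous given only $W$ and the noise magnitudes. Take $n=3$, $n_a=0$, $n_b=1$, $U_t=1$, $m=2$ and $q=1$, and let the $N_t$ be independent uniform signs. Then $\|S_i\|_2^2=(\sum_t\alpha_{i,t}N_t)^2$ is either $1$ or $9$.

Draw two independent uniform numbers from $(0,1)$, independently of everything else. Assign the larger to $\varepsilon_1$ if $N_1\ne N_2$ and to $\varepsilon_0$ otherwise, and assign the smaller to the remaining variable. Then $\varepsilon_0$ and $\varepsilon_1$ are i.i.d. uniform, while $W$ and the magnitudes are constant.

If $N_1\neq N_2$, then $Z_1>Z_0$ almost surely. If $N_1=N_2$, then $Z_1>Z_0$ exactly when $N_3\ne N_1$ and $\|S_1\|_2^2=9$. The coverage is therefore $\frac12+\frac14\cdot\frac14=\frac9{16}$, rather than $\frac12$.
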